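\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Erw}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rlin}{\rho_{\mathrm{lin}}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Three Quarters of the Optimal Welfare from Resource Loads Alone: Pricing Online Learning Agents with Unobserved Congestion Costs}
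\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online learning agents who share congestible resources can be held within capacity by prices computed from the resource loads. The resulting equilibrium may, however, waste almost all of the attainable welfare. We show that load information suffices to secure a constant fraction of the optimal welfare, and we determine this constant. In our method, every resource measures its average load during a calibration period and afterwards prices its load down to $3/4$ of that value. For a large population of no-regret learners with concave benefits, an idle option, and convex congestion costs, this yields $3/4$ of the optimal welfare, although no benefit and no cost is ever observed. The constant is optimal. No rule that treats the resources symmetrically improves on it, and any other rule with non-negative prices, even a centralized and randomized one, needs a time exponential in the number of resources to do so. We obtain the optimal constant in the same sense for every class of semiconvex congestion costs. For linear congestion and agents of arbitrary size, it equals $(15-\sqrt{97})/8\approx 0.644$.
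\end{abstract}

\section{Introduction}
Roads, communication links, and computing facilities are increasingly used by autonomous programs that adapt their demand from experience. The operator of such a system can meter the use of each resource and attach a price to it. She usually does not know what the users gain from the resources, how much they suffer from crowding, or by which algorithm they learn.

\paragraph*{Pricing from Loads}
Tampubolon and Boche \cite{TB2020} study what can be achieved with so little information. Their agents run online mirror ascent with noisy gradients, and every resource updates its price from its own load. Their method, called MAARP, is designed to lead the population to a variational Nash equilibrium (VNE), a stable state that respects the capacities. They note that controllers which maximize welfare need more information than theirs, and they prove no welfare guarantee. Their simulations show a welfare gain all the same.

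\paragraph*{Congestion and Welfare}
If the agents interact only through the capacities, a VNE maximizes the welfare. This changes when load also causes delay or interference. Each agent ignores the harm that she does to the others, and the agents may keep adding load until congestion has consumed nearly all of their benefit. The classical remedy is to charge the marginal harm, which requires knowing it. Loads do not reveal it. If a higher price reduces the load only slightly, the reason may be that the remaining users value the resource highly, or that the relief in congestion offsets the price. The two explanations call for different prices, and they can generate identical observations forever (Section~\ref{Sec:Example}).

\paragraph*{Problem Description}
We ask which fraction of the optimal welfare can be guaranteed by a mechanism that observes nothing but loads. The capacities should still be respected, the resources should act locally, and the agents should only be required to have small regret. It is not evident that any positive fraction is possible, since such a mechanism cannot evaluate its own objective at a single point.

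\paragraph*{Our Contributions}
We propose that each resource first records its average load under ordinary capacity pricing, and then treats a fixed fraction $\rho$ of this record as its capacity. We call $\rho$ the \emph{cut}. Assuming that each agent has a concave benefit and may stay idle, we prove the following.
\begin{itemize}
\item For small agents and arbitrary convex congestion costs, the cut $\rho=3/4$ secures $3/4$ of the optimal welfare, up to an error that vanishes with the agents' size and average regret (Theorem~\ref{Thm:Main}). More generally, each class $\F$ of semiconvex costs has an explicit cut $\rho(\F)\geq 1/2$, which secures the fraction $\rho(\F)$.
\item For linear congestion, no assumption on the number or the size of the agents is needed. The cut $\rlin:=(15-\sqrt{97})/8$ secures the fraction $\rlin$.
\item All these constants are optimal (Theorem~\ref{Thm:Lower}). With $R$ resources, any load-only mechanism with non-negative prices needs $e^{\Omega(R)}$ rounds to guarantee a larger constant, and a symmetric one never does so. Our method needs polynomially many rounds.
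\end{itemize}
Table~\ref{Tab:Const} lists some of the constants. In each of its rows, capacity pricing alone guarantees no positive fraction.

\begin{table}[ht]
\centering
\caption{The optimal cut, which equals the optimal welfare guarantee}
\label{Tab:Const}
\begin{tabular}{llc}
\hline
Congestion cost $\varphi(s)$ per unit of load & Agents & Constant\\
\hline
$s\varphi(s)$ convex & small & $1/2$\\
$s\varphi'(s)$ non-decreasing & small & $e^{-1/e}\approx0.692$\\
convex, or linear & small & $3/4$\\
$a+a's^{4}$, as in road traffic models & small & $\approx0.826$\\
linear & any size & $(15-\sqrt{97})/8\approx0.644$\\
\hline
\end{tabular}
\end{table}

\subsection*{Relation to Prior Works}
\paragraph{Enforcing Given Loads}
Prices driven by loads are classical in flow control \cite{Low1999}. They have been analyzed for learning agents in \cite{TB2019,TB2020,Chandak2024} and for travelers with unknown preferences in \cite{Jalota2022}. Bhaskar, Ligett, Schulman, and Swamy \cite{Bhaskar2014} enforce a target flow from equilibrium observations without knowing the latencies. In these works the capacity or the target is an input. Our question is how to choose the target when its merit cannot be observed.

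\paragraph{Learning Optimal Tolls}
Methods that approach the social optimum receive information on the congestion costs. They know the latency functions \cite{Yang2004}, observe the total cost \cite{Barman2015,Roth2016} or the cost of each resource \cite{Cui2024}, or evaluate the externalities \cite{Maheshwari2024}. The result closest to ours is due to Barman, Bhaskar, and Swamy \cite{Barman2015}, who show that equilibrium flows alone do not determine the optimal tolls. To our knowledge, no constant-factor guarantee was known for elastic demand when both benefits and congestion costs are unobserved.

\paragraph{Efficiency of Equilibria}
For fixed demand, the price of anarchy of a class of latencies is attained in Pigou's two-link network \cite{Roughgarden2003,Correa2004}. For elastic demand, the equilibrium welfare can be a vanishing fraction of the optimum \cite{Chau2003,Cole2012}. We borrow the variational inequality estimate of Correa, Schulz, and Stier-Moses \cite{Correa2004}, and its form for large agents \cite{Cominetti2009,RS2015}. The new step is to combine it with the inequality of a second equilibrium, which is defined from the first without reference to the optimum. Our passage from regret to approximate equilibria follows standard arguments \cite{Blum2010,Mahdavi2012,Nemirovski2009}. Our impossibility result hides the second link of Pigou's network from the mechanism.

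\subsection*{Paper Organization}
Section~\ref{Sec:Model} describes the game, the admissible cuts, and the learning model. Section~\ref{Sec:Method} presents the mechanism. We prove its welfare guarantee in Section~\ref{Sec:Upper} and the optimality of this guarantee in Section~\ref{Sec:Lower}. Section~\ref{Sec:Example} works out a quadratic game in closed form. Two routine proofs are deferred to the appendix.

\subsection*{Basic Notations}
We write $[n]=\{1,\ldots,n\}$. Inequalities between vectors and the positive part $[\cdot]_+$ are understood entrywise, and $\one$ is the all-ones vector. The $r$-th entry of a vector $L_k$ is $L_k^r$. The Euclidean projection onto a closed convex set $\mathcal Z$ is $\Pi_{\mathcal Z}$. For step sizes $\gamma_k>0$ we put
\[
\tau_n:=\sum_{k=0}^{n-1}\gamma_k,\qquad \omega_n:=\sum_{k=0}^{n-1}\gamma_k^2 .
\]

\section{Model Description and Preliminaries}
\label{Sec:Model}
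\subsection{Congestion Games with Coupled Constraints}
\paragraph*{Agents and Resources}
There are $N$ agents and $R$ resources. Agent $i$ chooses $x^{(i)}$ from a compact convex set $\X_i\subset\real^{D_i}$ and thereby causes the load $A_ix^{(i)}$, where $A_i\in\real^{R\times D_i}$. The total load of $x\in\X:=\prod_i\X_i$ is $Ax:=\sum_iA_ix^{(i)}$. The utility of agent $i$ is her private benefit minus the congestion cost of her load:
\begin{equation}
\label{Eq:Utility}
u_i(x)=f_i(x^{(i)})-\inn{c(Ax)}{A_ix^{(i)}} .
\end{equation}
This is the usual aggregative game \cite{Paccagnan2019}. The quadratic utilities simulated in \cite{TB2020} have this form.

\begin{assum}[Agents]
\label{Ass:Agents}
For each $i$, the function $f_i$ is concave and continuously differentiable, $0\in\X_i$, and $f_i(0)=0$. For all $x\in\X$, we have $A_ix^{(i)}\geq0$ and $Ax\in[0,1]^R$.
\end{assum}

\begin{assum}[Congestion]
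\label{Ass:Cong}
The map $c:[0,1]^R\to\real^R_{\geq0}$ is continuously differentiable. Its Jacobian is everywhere symmetric, positive semidefinite, entrywise non-negative, and of spectral norm at most $G$.
\end{assum}

Both assumptions are in force throughout. The action $0$ is the idle option. The main instance of Assumption~\ref{Ass:Cong} is a \emph{separable} map $c(L)=(\varphi_r(L^r))_r$, where each $\varphi_r$ is a \emph{congestion function}, i.e., non-negative, non-decreasing, and continuously differentiable on $[0,1]$. Averaging the Jacobian along a segment gives $c(L)-c(L')=J(L-L')$ for a matrix $J$ with the four properties listed in Assumption~\ref{Ass:Cong}. Hence, for all $L,L',L''\in[0,1]^R$,
\begin{align}
\norm{c(L)-c(L')}_2^2&\leq G\inn{c(L)-c(L')}{L-L'},\label{Eq:Coco}\\
\inn{c(L)-c(L')}{L''}&\leq G\sqrt R\,\norm{[L-L']_+}_1.\label{Eq:Order}
\end{align}
We write $f(x):=\sum_if_i(x^{(i)})$ and $V:=\max_\X f$. The size of the agents is measured by
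\[
\nu:=\sum_{i=1}^N\max_{x^{(i)}\in\X_i}\norm{A_ix^{(i)}}_2^2 .
\]
If no agent can put more than $1/N$ on a resource, then $\nu\leq R/N$.

\paragraph*{Capacities, Welfare, and Equilibrium}
Capacities $b\in[0,1]^R$ define the coupled constraint set $\Q:=\{x\in\X:Ax\leq b\}$. The welfare and its optimum are
\[
W(x):=\sum_{i=1}^Nu_i(x)=f(x)-\inn{c(Ax)}{Ax},\qquad W_*:=\max_{x\in\Q}W(x)\geq0 .
\]
As is customary, payments are transfers and do not enter $W$. Let $v=(v^{(i)})_i$ collect the individual gradients,
\begin{equation}
\label{Eq:Grad}
v^{(i)}(x)=\nabla f_i(x^{(i)})-A_i^\T\big(c(Ax)+\nabla c(Ax)A_ix^{(i)}\big).
\end{equation}
A VNE for the capacities $b$ is a point $x\in\Q$ with $\inn{v(x)}{y-x}\leq0$ for all $y\in\Q$. We do not assume that $v$ is monotone.

\subsection{Admissible Cuts}
The following inequality determines how deeply the loads must be reduced.

\begin{definition}[Admissible Cut]
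A number $\rho\in(0,1]$ is admissible for $c$ if
\begin{equation}
\label{Eq:Adm}
\inn{c(L)-c(L')}{L'}\leq\inn{c(L)-c(\rho L)}{L}\qquad\text{for all }L,L'\in[0,1]^R.
\end{equation}
\end{definition}

Admissibility is preserved under limits and under decreasing $\rho$. For a separable map it can be checked one resource at a time. A congestion function $\varphi$ is \emph{semiconvex} if $s\varphi(s)$ is convex, which is the standard assumption in selfish routing \cite{Roughgarden2003}. By a \emph{class} we mean a set $\F$ of semiconvex congestion functions that contains the zero function. We write $\rho(\F)$ for the largest cut that is admissible for all members of $\F$. It exists by the next proposition, which is proved in the appendix.

\begin{proposition}
\label{Prop:Cuts}
For $d\geq-1$, let $\F_d$ be the set of congestion functions for which $s^{1-d}\varphi'(s)$ is non-decreasing on $(0,1]$.
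\begin{enumerate}
\item Each $\F_d$ is a class. The class $\F_{-1}$ consists of all semiconvex congestion functions, and $\F_1$ of all convex ones.
\item We have $\rho(\F_{-1})=1/2$, $\rho(\F_0)=e^{-1/e}$, and otherwise
\[
\rho(\F_d)=\big(1-d(1+d)^{-1-1/d}\big)^{1/d}.
\]
In particular, $\rho(\F_1)=3/4$. For $d\geq1$, the subclass $\{0,s^d\}$ has the same value as $\F_d$.
\item The cut $3/4$ is admissible for every linear map $c(L)=CL$ that satisfies Assumption~\ref{Ass:Cong}.
\end{enumerate}
\end{proposition}

\subsection{Online Learning Agents}
In round $k=0,1,\ldots$, the population plays $X_k\in\X$, the loads are $L_k:=AX_k$, and the resources charge prices $\Lambda_k\in\real_{\geq0}^R$ per unit of load. The priced gradient is thus $v(X_k)-A^\T\Lambda_k$. We measure the quality of learning by
\[
\Reg_n:=\Big[\max_{y\in\X}\sum_{k=0}^{n-1}\gamma_k\inn{v(X_k)-A^\T\Lambda_k}{y-X_k}\Big]_+ .
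\]
Since $\X$ is a product, the maximum is the sum of the agents' individual first-order regrets. Performance is measured by the averages
\[
\overline W_n:=\frac1{\tau_n}\sum_{k=0}^{n-1}\gamma_kW(X_k),\qquad \overline L_n:=\frac1{\tau_n}\sum_{k=0}^{n-1}\gamma_kL_k .
\]
Note that $\overline W_n$ averages the welfare of the actions actually played.

Our principal example of a learning rule is that of \cite{MZ2019,TB2020}. Equip each $\real^{D_i}$ with a norm $\norm{\cdot}_i$, put $\norm{x}^2:=\sum_i\norm{x^{(i)}}_i^2$, and let $\norm{\cdot}_*$ be the dual norm. Let $\psi_i$ be continuous and $K$-strongly convex on $\X_i$, let $\psi:=\sum_i\psi_i$, and let $\Phi(Y):=\argmax_{x\in\X}\{\inn Yx-\psi(x)\}$. \emph{Mirror ascent} is the iteration
\begin{equation}
\label{Eq:MA}
X_k=\Phi(Y_k),\qquad Y_{k+1}=Y_k+\gamma_k\big(v(X_k)+M_{k+1}-A^\T\Lambda_k\big),\qquad Y_0=0,
\end{equation}
where the noise $(M_k)$ is a martingale difference sequence with $\Erw\norm{M_k}_*^2\leq\sigma^2$.

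\section{Calibrate-and-Cut Resource Pricing}
\label{Sec:Method}
Our mechanism, calibrate-and-cut resource pricing (CCRP), is given in Algorithm~\ref{Alg:CCRP}. Each resource raises its price when its load exceeds a target and lowers it otherwise. The target is changed once, at time $m$.

\begin{algorithm}[ht]
\caption{Calibrate-and-Cut Resource Pricing (CCRP)}
\label{Alg:CCRP}
\begin{algorithmic}
\REQUIRE Step sizes $(\gamma_k)$, cut $\rho$, calibration length $m\geq1$, price ceiling $B>0$
\STATE Set $\Lambda_0=0$
\FOR{$k=0,1,2,\ldots$}
\STATE The agents play $X_k$ and are charged the prices $\Lambda_k$
\FOR{every resource $r\in[R]$}
\STATE Measure $L_k^r$
\STATE Use the target $\kappa_k^r=b^r$ if $k<m$, and $\kappa_k^r=\rho\,\overline L_m^{\,r}$ if $k\geq m$
\STATE Announce $\Lambda_{k+1}^r=\Pi_{[0,B]}\big(\Lambda_k^r+\gamma_k(L_k^r-\kappa_k^r)\big)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

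To see why this works, consider small agents in an equilibrium with load $L$. They already act optimally against the congestion costs $c(L)$. A planner who moves them to the load $L'$ can therefore gain only through lower congestion, and her gain is at most the left-hand side of \eqref{Eq:Adm}. Now let every agent scale her action by $\rho$. By concavity she keeps a fraction $\rho$ of her equilibrium utility. In addition, the population saves $\rho$ times the right-hand side of \eqref{Eq:Adm} in congestion. The scaled profile thus collects a fraction $\rho$ of the equilibrium welfare and a fraction $\rho$ of anything the planner could add. Prices need not induce the scaled profile itself, but we shall see that the state they do induce obeys the same bound.

\begin{remark}[Decentralization and Relation to MAARP]
A resource stores its price and one running average, and it communicates with no other resource. The game enters the design only through the choice of $\rho$ and through crude upper bounds, which fix $B$. During calibration, CCRP is the price update of \cite{TB2020} with a ceiling in place of the augmentation term. The essential difference is the second target, which is binding even on resources whose physical capacity is ample.
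\end{remark}

\section{Welfare Analysis of CCRP}
\label{Sec:Upper}
We treat two cases together:
\begin{itemize}
\item[(S)] The cut $\rho$ is admissible for $c$. The resulting bound is useful for small agents.
\item[(L)] The congestion is linear, $c(L)=CL$, and $\rho=\rlin$, the smaller root of $4\rho^2-15\rho+8$.
\end{itemize}
A constant term in $c$ can be absorbed into the $f_i$, so (L) includes affine congestion. Let $C_1$ be the maximum of $\inn{v(x)-A^\T\lambda}{x-y}$ over $x,y\in\X$ and $\lambda\in[0,B]^R$. For $n>m$, the learning error is
\begin{equation}
\label{Eq:Eps}
\varepsilon:=\max\Big\{\frac{E_m}{\tau_m},\ \frac{E_n+C_1\tau_m}{\tau_n-\tau_m}\Big\},\qquad\text{where }E_k:=\Reg_k+\frac R2(B^2+\omega_k).
\end{equation}

\begin{theorem}
\label{Thm:Main}
Run CCRP with $B\geq G\sqrt R$. Let $n>m$ and $\theta:=\tau_m/\tau_n$, and put
\[
\delta:=\varepsilon+G\nu+\sqrt{GR(\varepsilon+G\nu)}\quad\text{in case (S)},\qquad\delta:=\varepsilon\quad\text{in case (L)}.
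\]
Then, for every sequence of actions,
\begin{align}
\overline W_n&\geq(1-\theta)\,\rho\,W_*-3\delta,\label{Eq:MainW}\\
\overline L_n&\leq\big(\rho+(1-\rho)\theta\big)\,b+\frac{2(V+\delta)}B\,\one.\label{Eq:MainL}
\end{align}
\end{theorem}

If $\rho<1$ and $b>0$, then \eqref{Eq:MainL} shows that a sufficiently large constant ceiling keeps the average load strictly below capacity once $\theta$ and $\delta$ are small. For the agents of \cite{TB2020}, the theorem takes the following form.

\begin{corollary}
\label{Cor:MA}
In the setting of Theorem~\ref{Thm:Main}, let the agents follow \eqref{Eq:MA}. If $\gamma_k=\Theta(k^{-p})$ with $p\in(0,1]$, then $\Erw[\varepsilon]\to0$ as $m\to\infty$ and $\tau_m/\tau_n\to0$. If instead $\gamma_k=n^{-1/3}$ and $m=\lceil n^{2/3}\rceil$, then
\[
\Erw[\overline W_n]\geq
\begin{cases}
\rho\,W_*-6G\sqrt{R\nu}-\mathcal O(n^{-1/6})&\text{in case (S)},\\
\rlin W_*-\mathcal O(n^{-1/3})&\text{in case (L)}.
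\end{cases}
\]
The hidden constants are polynomial in $R$, $B$, $G$, $V$, $C_1$, and the constants in \eqref{Eq:RegMA} below.
\end{corollary}

\begin{remark}[Uncoordinated Learners]
If the resources use a constant step size $\gamma$, then $\Reg_n/\gamma$ is the ordinary regret and $\overline W_n$ is the ordinary time average. The agents then need not share an algorithm or a learning rate. Any rules whose expected regret after $k$ rounds is $\mathcal O(\sqrt k)$ give the rates of Corollary~\ref{Cor:MA}.
\end{remark}

\subsection{Ergodic Averages as Approximate Equilibria}
Define the symmetric positive semidefinite bilinear form
\[
q(x,y):=0\quad\text{in case (S)},\qquad q(x,y):=\sum_{i=1}^N\inn{CA_ix^{(i)}}{A_iy^{(i)}}\quad\text{in case (L)}.
\]
It accounts for the congestion that an agent inflicts on herself. The gain that the agents expect from moving from $x$ to $y$ is
\[
\Delta(x,y):=f(y)-f(x)-\inn{c(Ax)}{Ay-Ax}-q(x,y-x).
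\]
In case (L), \eqref{Eq:Grad} and the concavity of $f$ give $\Delta(x,y)\leq\inn{v(x)}{y-x}$. In case (S), the term of \eqref{Eq:Grad} that $\Delta$ omits satisfies $\sum_i\inn{\nabla c(Ax)A_ix^{(i)}}{A_i(y^{(i)}-x^{(i)})}\leq G\nu$. Hence
\begin{equation}
\label{Eq:DeltaV}
\Delta(x,y)\leq\inn{v(x)}{y-x}+\varepsilon_0,
\end{equation}
where $\varepsilon_0:=G\nu$ in case (S) and $\varepsilon_0:=0$ in case (L).

\begin{lemma}
\label{Lem:Phase}
Let $I$ be one of the phases $\{0,\ldots,m-1\}$ and $\{m,\ldots,n-1\}$, and let $\kappa$ be its target. Let $\av$ denote the $\gamma_k$-weighted average over $k\in I$, and put $\bar x:=\av X_k$. Then
\begin{align}
\Delta(\bar x,y)+B\norm{[A\bar x-\kappa]_+}_1&\leq\delta\qquad\text{for all }y\in\X\text{ with }Ay\leq\kappa,\label{Eq:ApproxEq}\\
\av W(X_k)&\geq W(\bar x)-\delta.\label{Eq:Fluct}
\end{align}
\end{lemma}

\begin{proof}
Write $\bar L:=A\bar x$ and $\bar\Lambda:=\av\Lambda_k$, and fix $\lambda\in[0,B]^R$. The projection is non-expansive and $\norm{L_k-\kappa}_2^2\leq R$, so
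\[
2\gamma_k\inn{\lambda-\Lambda_k}{L_k-\kappa}\leq\norm{\Lambda_k-\lambda}_2^2-\norm{\Lambda_{k+1}-\lambda}_2^2+R\gamma_k^2\qquad(k\in I).
\]
For every $y\in\X$, the sum $\sum_{k\in I}\gamma_k\inn{v(X_k)-A^\T\Lambda_k}{y-X_k}$ is at most $\Reg_m$ in the first phase, and at most $\Reg_n+C_1\tau_m$ in the second. We telescope the first estimate, halve it, and add the second. The terms $\inn{\Lambda_k}{L_k}$ cancel. With \eqref{Eq:Eps} and \eqref{Eq:DeltaV}, we obtain
\begin{equation}
\label{Eq:Block}
\av\Delta(X_k,y)+\inn{\bar\Lambda}{\kappa-Ay}+\inn{\lambda}{\bar L-\kappa}\leq\varepsilon+\varepsilon_0 .
\end{equation}

We first use \eqref{Eq:Block} to control the fluctuations. Since $\av(X_k-\bar x)=0$, the number $\mathcal D:=\av\Delta(X_k,\bar x)$ equals
\[
\big(f(\bar x)-\av f(X_k)\big)+\av\inn{c(L_k)-c(\bar L)}{L_k-\bar L}+\av q(X_k-\bar x,X_k-\bar x),
\]
and all three terms are non-negative. The choice $y=\bar x$, $\lambda=\bar\Lambda$ in \eqref{Eq:Block} gives $\mathcal D\leq\varepsilon+\varepsilon_0$. Let $\xi:=\av c(L_k)-c(\bar L)$. Jensen's inequality and \eqref{Eq:Coco} give $\norm\xi_2^2\leq G\mathcal D$, and $\xi=0$ in case (L). In both cases, therefore,
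\begin{equation}
\label{Eq:Xi}
\varepsilon+\varepsilon_0+\sqrt R\,\norm\xi_2\leq\delta .
\end{equation}

By the definition of $\Delta$,
\[
\av\Delta(X_k,y)=\Delta(\bar x,y)+\mathcal D-\inn{\xi}{Ay-\bar L}\geq\Delta(\bar x,y)-\sqrt R\,\norm\xi_2 .
\]
Insert this into \eqref{Eq:Block}, with $\lambda^r=B$ if $\bar L^r>\kappa^r$ and $\lambda^r=0$ otherwise. If $Ay\leq\kappa$, the term containing $\bar\Lambda$ is non-negative, and \eqref{Eq:ApproxEq} follows from \eqref{Eq:Xi}. Finally, $W(\bar x)-\av W(X_k)$ is the sum of $\inn\xi{\bar L}$ and the first two terms of $\mathcal D$. By \eqref{Eq:Xi}, it is at most $\delta$.
\end{proof}

\subsection{Effect of the Cut}
The next lemma is the core of the argument. It compares an equilibrium $x$ before the cut, an equilibrium $z$ after the cut, and the optimum.

\begin{lemma}
\label{Lem:Cut}
Assume (S) or (L). Let $\delta\geq0$, and let $x,z\in\X$ satisfy
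\begin{align}
\Delta(x,y)&\leq\delta\qquad\text{for all }y\in\Q,\label{Eq:Before}\\
\Delta(z,\rho x)+G\sqrt R\,\norm{[Az-\rho Ax]_+}_1&\leq\delta.\label{Eq:After}
\end{align}
Then $W(z)\geq\rho W_*-2\delta$.
\end{lemma}

\begin{proof}
Let $y\in\Q$ attain $W_*$, and put $L:=Ax$ and $L':=Ay$. By Assumption~\ref{Ass:Agents}, $\rho x\in\X$ and $f(\rho x)\geq\rho f(x)$. The definition of $\Delta$ gives
\[
W(z)=f(\rho x)-\inn{c(Az)}{\rho L}-q(z,\rho x-z)-\Delta(z,\rho x).
\]
By \eqref{Eq:Order}, $\inn{c(Az)}{\rho L}\leq\inn{c(\rho L)}{\rho L}+G\sqrt R\norm{[Az-\rho L]_+}_1$. Completing the square gives $q(z,\rho x-z)\leq\rho^2q(x,x)/4$. Thus \eqref{Eq:After} implies
\begin{equation}
\label{Eq:Step1}
W(z)\geq\rho\Big(f(x)-\inn{c(\rho L)}{L}-\frac\rho4q(x,x)\Big)-\delta .
\end{equation}
Since $f(y)=W_*+\inn{c(L')}{L'}$, inequality \eqref{Eq:Before} reads
\[
f(x)\geq W_*-\delta+\inn{c(L)}{L}-\inn{c(L)-c(L')}{L'}+q(x,x)-q(x,y).
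\]
Substituting this into \eqref{Eq:Step1}, we find $W(z)\geq\rho W_*-2\delta+\rho\,\Xi$, where
\[
\Xi:=\inn{c(L)-c(\rho L)}{L}-\inn{c(L)-c(L')}{L'}+\Big(1-\frac\rho4\Big)q(x,x)-q(x,y).
\]
It remains to show that $\Xi\geq0$. In case (S), this is \eqref{Eq:Adm}.

In case (L), put $a:=\inn{CL}{L}^{1/2}$, $a':=\inn{CL'}{L'}^{1/2}$, and $h:=q(x,x)^{1/2}$. The entries of $C$ and the individual loads are non-negative, so $q(y,y)\leq(a')^2$. The Cauchy--Schwarz inequality then gives $q(x,y)\leq ha'$ and $\inn{CL}{L'}\leq aa'$. Minimizing over $a$ and $h$, we obtain
\begin{align*}
\Xi&\geq(1-\rho)a^2-aa'+(a')^2+\Big(1-\frac\rho4\Big)h^2-ha'\\
&\geq(a')^2\Big(1-\frac1{4(1-\rho)}-\frac1{4-\rho}\Big)=(a')^2\,\frac{4\rho^2-15\rho+8}{4(1-\rho)(4-\rho)}=0.\qedhere
\end{align*}
\end{proof}

\begin{remark}[Equilibrium Form]
Let $x$ be a VNE for the capacities $b$, and let $z$ be a VNE for the capacities $\rho Ax$. By \eqref{Eq:DeltaV}, Lemma~\ref{Lem:Cut} applies with $\delta=\varepsilon_0$. Hence $W(z)\geq\rho W_*-2G\nu$ in case (S), and $W(z)\geq\rlin W_*$ in case (L). Any method that finds a VNE therefore acquires a welfare guarantee when it is run twice.
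\end{remark}

\subsection{Proof of the Welfare Guarantee}
\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Let $x$ and $z$ be the averages of the actions in the first and in the second phase. The two targets are $b$ and $\rho Ax$. Inequality \eqref{Eq:ApproxEq} for the first phase gives \eqref{Eq:Before}. For the second phase, with $y=\rho x$, it gives \eqref{Eq:After}, because $B\geq G\sqrt R$. By Lemma~\ref{Lem:Cut} and \eqref{Eq:Fluct}, the average welfare in the second phase is at least $\rho W_*-3\delta$.

Next, take $y=0$ in \eqref{Eq:ApproxEq}. Since $\Delta(\bar x,0)=q(\bar x,\bar x)-W(\bar x)$, we have in either phase
\begin{equation}
\label{Eq:Idle}
0\leq B\norm{[A\bar x-\kappa]_+}_1\leq W(\bar x)+\delta\leq V+\delta .
\end{equation}
In particular $W(x)\geq-\delta$, so the average welfare in the first phase is at least $-2\delta$. The phases have the weights $\theta$ and $1-\theta$, which proves \eqref{Eq:MainW}. Moreover, \eqref{Eq:Idle} gives $Ax\leq b+B^{-1}(V+\delta)\one$ and $Az\leq\rho Ax+B^{-1}(V+\delta)\one$. As $\overline L_n=\theta Ax+(1-\theta)Az$, this proves \eqref{Eq:MainL}.
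\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:MA}]
Let $C_2$ bound $\norm{v(x)-A^\T\lambda}_*$ on $\X\times[0,B]^R$, and let $\osc\psi:=\max_\X\psi-\min_\X\psi$. In the appendix we recall the proof of the standard bound
\begin{equation}
\label{Eq:RegMA}
\Erw[\Reg_n]\leq2\osc\psi+\frac{2C_2^2+3\sigma^2}{2K}\,\omega_n+\sigma\operatorname{diam}(\X)\sqrt{\omega_n}.
\end{equation}
Thus $\Erw[E_k]=\mathcal O(1+\omega_k)$. For $\gamma_k=\Theta(k^{-p})$ we have $(1+\omega_k)/\tau_k\to0$, which proves the first claim. For the second choice of parameters, $\omega_m=\Theta(1)$, both $\tau_m$ and $\omega_n$ are $\Theta(n^{1/3})$, and $\tau_n=n^{2/3}$. Hence $\theta$ and $\Erw[\varepsilon]$ are $\mathcal O(n^{-1/3})$. Assumption~\ref{Ass:Agents} implies $\nu\leq R$, so $\delta\leq\varepsilon+\sqrt{GR\varepsilon}+2G\sqrt{R\nu}$ in case (S). Now take expectations in \eqref{Eq:MainW} and apply Jensen's inequality.
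\end{proof}

\section{Optimality of the Welfare Guarantee}
\label{Sec:Lower}
CCRP extracts one number per resource from the calibration. A more elaborate mechanism could experiment with prices and pool the observations of all resources. We now show that this does not improve the guarantee.

\begin{definition}[Load-Only Mechanism]
A load-only mechanism chooses $\Lambda_k\in\real_{\geq0}^R$ as an arbitrary measurable function of $L_0,\ldots,L_k$ and of a random seed. It is symmetric if it posts the same price on all resources as long as all resources have had the same load history.
\end{definition}

Such a mechanism may be centralized, and its prices may be unbounded. If all resources run the same deterministic local rule with the same parameters, the mechanism is symmetric. With equal capacities and initial prices, this includes MAARP and CCRP.

\begin{theorem}
\label{Thm:Lower}
Suppose that either (S) $\F$ is a class and $\rho\in(\rho(\F),1]$, or (L) $\rho\in(\rlin,1]$. Then there is a constant $C_3$, depending only on $\rho$ and $\F$, with the following property. For all $N,R\geq C_3$, there are games $\Gamma_1,\ldots,\Gamma_R$ with $N$ agents who follow \eqref{Eq:MA} without noise, with $R$ resources, separable congestion, $b=\one$, and $W_*\geq1/C_3$, such that:
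\begin{enumerate}
\item In case (S), all congestion functions lie in $\F$ and $\nu\leq R/N$. In case (L), they are linear.
\item For all step sizes $\gamma_k\in(0,1]$, every $n$ with $\tau_n\geq C_3N$, and every load-only mechanism, one of these games satisfies
\[
\Prob\big(\overline W_n>\rho W_*\big)\leq\frac{C_3\ln\tau_n}{R}.
\]
If the mechanism is symmetric, this probability is zero in all of these games.
\end{enumerate}
\end{theorem}

\begin{remark}[Matching Bounds]
Since $b=\one$, we always have $\overline W_n\leq W_*$ in these games. Hence $\Erw[\overline W_n]\leq(\rho+C_3R^{-1}\ln n)W_*$, and a fixed improvement over our constants requires $n\geq e^{\Omega(R)}$. The mechanism may know the games $\Gamma_1,\ldots,\Gamma_R$, the learning rule, and the horizon. It lacks only the index of the true game. In the games constructed below, $G$ is constant and the other parameters in Corollary~\ref{Cor:MA} are polynomial in $N$ and $R$. With $R=\lceil\ln^2n\rceil$ and $N=R^3$, the error terms of Corollary~\ref{Cor:MA} and Theorem~\ref{Thm:Lower} therefore vanish simultaneously.
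\end{remark}

\subsection{Hiding a Detour}
In our games, only one resource is congestible. The agents have a detour around it, which the optimum uses. To make the detour attractive, a mechanism must concentrate its prices on the congestible resource, and the loads do not tell it which one that is.

Fix a congestion function $\varphi$, sizes $s_i>0$ with $\ell:=\sum_is_i<1$, values $w_i\in[0,\bar w]$, and premiums $\pi_i\geq0$. For $j\in[R]$, the game $\Gamma_j$ is defined as follows.
\begin{itemize}
\item Resource $j$ has the congestion function $\varphi$. All other resources have the congestion function $0$, and $b=\one$.
\item Agent $i$ chooses $(a_i,a_i')$ from the triangle $\mathcal T:=\{(a,a')\geq0:a+a'\leq1\}$. The \emph{main route} $a_i$ puts the load $s_ia_i$ on every resource. The \emph{detour} $a_i'$ puts the load $s_ia_i'/\ell$ on every resource except $j$.
\item The benefit of agent $i$ is $s_i\big(w_ia_i+(w_i-\pi_i)a_i'\big)$.
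\item Every agent uses the regularizer $\frac12\big(a^2+(a')^2\big)+3a'$, whose mirror map is $(Y,Y')\mapsto\Pi_{\mathcal T}(Y,Y'-3)$.
\end{itemize}
Assumptions~\ref{Ass:Agents} and~\ref{Ass:Cong} hold. With $S:=\sum_is_ia_i$, the welfare is
\begin{equation}
\label{Eq:DetourW}
W=\sum_{i=1}^Ns_i\big(w_ia_i+(w_i-\pi_i)a_i'\big)-S\varphi(S).
\end{equation}
Let $g_{i,k}:=\varphi(S_k)+s_ia_{i,k}\varphi'(S_k)$ be the marginal congestion cost of agent $i$ in round $k$, and let $\mu_k:=\sum_{l<k}\gamma_l\Lambda_l$ be the cumulative price. By \eqref{Eq:MA}, the two scores of agent $i$ are
\begin{align}
Y_{i,k}&=s_i\Big(w_i\tau_k-\sum_{l<k}\gamma_lg_{i,l}-\norm{\mu_k}_1\Big),\label{Eq:ScoreMain}\\
Y'_{i,k}&=s_i\Big((w_i-\pi_i)\tau_k-\frac{\norm{\mu_k}_1-\mu_k^j}{\ell}\Big).\label{Eq:ScoreDet}
\end{align}
Given a mechanism and its seed, define the \emph{reference run} by setting $a'_{i,k}=0$ and $a_{i,k}=\Pi_{[0,1]}(Y_{i,k})$, and by feeding the loads $S_k\one$ to the mechanism. This run does not depend on $j$.

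\begin{lemma}
\label{Lem:Hide}
Suppose that every reference run satisfies
\begin{equation}
\label{Eq:NoTempt}
s_i\sum_{l<k}\gamma_l(g_{i,l}-\pi_i)\leq1\qquad\text{for all }i\text{ and }k.
\end{equation}
Let $H:=\lceil\log_2(1+2\bar w\tau_n)\rceil$. Then there is a $j$ for which the play in $\Gamma_j$ coincides with the reference run up to round $n$, except with probability at most
\[
\frac1R\Big(1+\frac{2H}{1-\ell}\Big).
\]
If the mechanism is symmetric and $R\geq1/(1-\ell)$, the two always coincide, for every $j$.
\end{lemma}

\begin{proof}
Call $j$ \emph{exposed} if, at some time $k\leq n$ of the reference run,
\begin{equation}
\label{Eq:Exposed}
\mu_k^j>1+(1-\ell)\norm{\mu_k}_1\qquad\text{and}\qquad\norm{\mu_k}_1-\mu_k^j<\bar w\tau_n .
\end{equation}
We first show that the two runs coincide if $j$ is not exposed. We use that
\begin{equation}
\label{Eq:Proj}
\Pi_{\mathcal T}(y_1,y_2)=\big(\Pi_{[0,1]}(y_1),0\big)\qquad\text{if }y_2\leq\max\{0,y_1-1\}.
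\end{equation}
This is clear for $y_2\leq0$. For $0<y_2\leq y_1-1$, it holds because $(y_1-1)(a-1)+y_2a'\leq0$ on $\mathcal T$. Suppose now that the runs agree before round $k\leq n$. Then the scores in $\Gamma_j$ are given by \eqref{Eq:ScoreMain} and \eqref{Eq:ScoreDet}, evaluated on the reference run. If the second inequality of \eqref{Eq:Exposed} fails, then $Y'_{i,k}\leq0$. If the first fails, then \eqref{Eq:NoTempt} and $s_i\leq\ell$ give
\[
Y'_{i,k}-Y_{i,k}=s_i\sum_{l<k}\gamma_l(g_{i,l}-\pi_i)+\frac{s_i}\ell\big(\mu_k^j-(1-\ell)\norm{\mu_k}_1\big)\leq2 .
\]
In both cases \eqref{Eq:Proj} applies to $(Y_{i,k},Y'_{i,k}-3)$, so the runs agree in round $k$.

We next count the exposed indices, using that $\mu_k$ is entrywise non-decreasing. At a time of exposure, $\norm{\mu_k}_1>1$. Fix $h\in\{0,\ldots,H-1\}$, and consider the times $k\leq n$ with $2^h<\norm{\mu_k}_1\leq2^{h+1}$. At the last of them, every index exposed at one of them has $\mu_k^j>(1-\ell)2^h$. So there are at most $2/(1-\ell)$ such indices. At all remaining times of exposure, $\norm{\mu_k}_1>2^H>2\bar w\tau_n$. An index exposed at such a time has $\mu_k^j>\bar w\tau_n$. From then on, the second inequality of \eqref{Eq:Exposed} fails for every other index.

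Thus at most $1+2H/(1-\ell)$ indices are exposed, whatever the seed, and the first claim follows by averaging over $j$. For a symmetric mechanism, $\mu_k^j=\norm{\mu_k}_1/R\leq(1-\ell)\norm{\mu_k}_1$, so no index is exposed.
\end{proof}

To prove Theorem~\ref{Thm:Lower}, it now suffices to choose the parameters, with $\ell$ and $\bar w$ independent of $N$ and $R$, so that $W_*$ is bounded away from zero and every reference run satisfies \eqref{Eq:NoTempt} and $\overline W_n\leq\rho W_*$.

\subsection{Small Agents}
\begin{proof}[Proof of Theorem~\ref{Thm:Lower}, case (S)]
Since $\rho>\rho(\F)$, there are $\varphi\in\F$ and $\ell,\ell'\in[0,1]$ such that
\[
2\eta:=\ell'\big(\varphi(\ell)-\varphi(\ell')\big)-\ell\big(\varphi(\ell)-\varphi(\rho\ell)\big)>0 .
\]
As $\varphi$ is non-decreasing, this forces $0<\ell'<\ell$. By continuity we may assume $\ell<1$. Give all agents the parameters
\[
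s_i=\frac\ell N,\qquad w_i=w:=\varphi(\rho\ell)+\rho\ell\varphi'(\rho\ell),\qquad\pi_i=\varphi(\ell)+\eta .
\]
No agent can put more than $1/N$ on a resource, so $\nu\leq R/N$. For $N\geq\max\varphi'/\eta$ we have $g_{i,k}\leq\pi_i$, which gives \eqref{Eq:NoTempt}.

In the reference run, the welfare in round $k$ is $S_k(w-\varphi(S_k))$. This function of $S_k$ is concave by semiconvexity, and its derivative vanishes at $\rho\ell$ by the choice of $w$. Hence, in every round,
\[
W(X_k)\leq\rho\ell\big(w-\varphi(\rho\ell)\big).
\]
On the other hand, \eqref{Eq:DetourW} with $a_i=\ell'/\ell$ and $a_i'=1-\ell'/\ell$ gives
\begin{align*}
W_*&\geq\ell\big(w-\varphi(\ell)\big)+\ell'\big(\varphi(\ell)-\varphi(\ell')\big)-(\ell-\ell')\eta\\
&\geq\ell\big(w-\varphi(\rho\ell)\big)+\eta .
\end{align*}
So $W_*\geq\eta$, and $W(X_k)\leq\rho W_*$ throughout the reference run. Lemma~\ref{Lem:Hide} completes the proof.
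\end{proof}

\subsection{Agents of Arbitrary Size}
Here we add one large agent. She values the main route more than the others do, but she holds back because she feels her own congestion. A common price cannot correct this misallocation, and the proof shows that varying the price over time does not correct it either.

\begin{proof}[Proof of Theorem~\ref{Thm:Lower}, case (L)]
Put
\[
t:=\rlin\approx0.644,\qquad\alpha:=2t-1\approx0.288,\qquad\zeta:=2-3t\approx0.068,\qquad W_0:=\frac{\alpha^2}2+(1-t)^2 .
\]
Expanding gives $4tW_0-t^2-4\zeta^2=(3t-2)(4t^2-15t+8)=0$, that is,
\begin{equation}
\label{Eq:Identity}
tW_0=\frac{t^2}4+\zeta^2 .
\end{equation}
Let $\varphi(s)=s$ and $N\geq2$, and choose
\[
(s_1,w_1,\pi_1)=(1-t,\ t+\zeta,\ 2),\qquad(s_i,w_i,\pi_i)=\Big(\frac\alpha{N-1},\ t,\ \frac12+\frac1N\Big)\quad(i\geq2).
\]
Then $\ell=t$, $w_1=2-2t$, and $1/(4N)\leq s_2\leq1/N$. If agent $1$ takes the main route and all others take the detour, \eqref{Eq:DetourW} shows that $W_*\geq W_0-1/N$.

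Consider a reference run. The agents $i\geq2$ all act identically. Let $z_k:=s_1a_{1,k}$ be the load of agent $1$, and let $z_k':=\alpha a_{2,k}\leq\alpha$ be the total load of the others. Then $S_k=z_k+z_k'$, $g_{1,k}=S_k+z_k$, and $S_k\leq g_{2,k}\leq S_k+1/N$.

\emph{Step 1: Condition \eqref{Eq:NoTempt}.} For agent $1$ it follows from $g_{1,k}\leq2$. For the others it suffices to show that $T_k:=\sum_{l<k}\gamma_l(S_l-\frac12)\leq1$. Since $z_l\geq S_l-\alpha$, we have
\[
w_1-g_{1,l}\leq2-2t+\alpha-2S_l=1-2S_l,
\]
and so $Y_{1,k}\leq-2s_1T_k$ by \eqref{Eq:ScoreMain}. If $T_k\geq0$, then $z_k=0$, hence $S_k\leq\alpha<\frac12$ and $T_{k+1}\leq T_k$. If $T_k<0$, then $T_{k+1}\leq\gamma_k\leq1$. The claim follows by induction.

\emph{Step 2: Welfare of the reference run.} By \eqref{Eq:DetourW},
\begin{equation}
\label{Eq:RefW}
W(X_k)=tS_k-S_k^2+\zeta z_k\leq\frac{t^2}4+\zeta z_k .
\end{equation}
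Call round $k$ \emph{mixed} if $z_k>0$ and $z_k'<\alpha$. In a round that is not mixed, $W(X_k)\leq tW_0$. For $z_k=0$ this follows from \eqref{Eq:Identity} and \eqref{Eq:RefW}. For $z_k'=\alpha$ it follows from
\[
W(X_k)=(t+\zeta)S_k-S_k^2-\zeta\alpha\leq\frac{(t+\zeta)^2}4-\zeta\alpha=\frac{t^2}4+\frac{3\zeta^2}4,
\]
where we used $t-2\alpha=\zeta$.

In a mixed round $k$, we have $Y_{1,k}>0$ and $Y_{2,k}<1$. The prices cancel in the difference of the normalized scores, so
\[
-4N\leq\frac{Y_{1,k}}{s_1}-\frac{Y_{2,k}}{s_2}\leq\sum_{l<k}\gamma_l\Big(\zeta+\frac1N-z_l\Big).
\]
Together with \eqref{Eq:Identity}, \eqref{Eq:RefW}, and $4\zeta<1$, this gives
\[
\sum_{l<k}\gamma_lW(X_l)\leq\Big(tW_0+\frac1N\Big)\tau_k+N .
\]
Apply this to the last mixed round $k<n$, if there is one. That round itself contributes at most $1$, and no later round before $n$ is mixed. Hence, for $N\geq C_3$ and $\tau_n\geq C_3N$,
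\[
\overline W_n\leq tW_0+\frac1N+\frac{N+1}{\tau_n}\leq tW_0+\frac3{C_3}.
\]
Since $\rho W_*\geq\rho W_0-1/C_3$, we have $\overline W_n\leq\rho W_*$ once $C_3\geq4/((\rho-t)W_0)$. Lemma~\ref{Lem:Hide} completes the proof.
\end{proof}

\section{Example: A Quadratic Game}
\label{Sec:Example}
\subsection{Setting}
Let $R=1$, $b=1$, $\X_i=[0,1]$, and $A_i=1/N$. For a parameter $\chi\in[0,1]$ and $\vartheta:=1+1/N$, put
\[
f_i(x)=\frac1N\Big(x-\frac{(1-\chi)\vartheta}2x^2\Big),\qquad c(L)=\chi L .
\]
For $\chi=0$ the demand is limited by satiation alone, and for $\chi=1$ by congestion alone. If all agents play $s$, then $v^{(i)}=(1-\vartheta s)/N$, which does not depend on $\chi$. Identical noise-free learners therefore produce the same loads for all $\chi$, under every load-only mechanism. The optimum is attained at a symmetric profile, and
\[
\frac{W(s\one)}{W_*}=1-(1-\beta s)^2,\qquad\beta:=(1-\chi)\vartheta+2\chi .
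\]

\subsection{Evaluation}
\paragraph*{Capacity Pricing vs.\ CCRP}
The game is strictly monotone, and its VNE is $s=1/\vartheta$. As $N\to\infty$, the VNE attains the fraction $1-\chi^2$ of the optimum, which is zero for $\chi=1$. After the cut $3/4$, the fraction is $1-(1-3\chi)^2/16$. For $\chi=0,\frac12,1$, the cut thus changes the fractions $1,\frac34,0$ into $\frac{15}{16},\frac{63}{64},\frac34$.

\paragraph*{Unlimited Time}
The same family gives a quantitative version, for elastic demand, of the non-identifiability found in \cite{Barman2015}. For all $s\in[0,1]$,
\[
\tfrac23(1-\vartheta s)^2+\tfrac13(1-2s)^2\geq\tfrac23(1-s)^2+\tfrac13(1-2s)^2-\tfrac1N\geq\tfrac19-\tfrac1N .
\]
Average this over the rounds and the seed. For every load-only mechanism and every horizon, it follows that $\Erw[\overline W_n]\leq(\frac89+\frac1N)W_*$ for $\chi=0$ or for $\chi=1$.

\section{Summary, Discussion, and Future Work}
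Resource loads do not identify the welfare-optimal prices, but they suffice to secure a constant fraction of the optimal welfare. Each resource only has to reduce its own equilibrium load by a fixed factor, and this factor is also the guarantee. It is $3/4$ for small agents and convex congestion, and $(15-\sqrt{97})/8$ for arbitrary agents and linear congestion. Neither centralization nor randomization improves these constants in subexponential time.

The guarantees concern time averages and treat payments as transfers. They also use that congestion harms each agent in proportion to her load, and that agents may stay idle. In particular, they cover the quadratic game simulated in \cite{TB2020} only after an idle option is added to its simplices.

Three questions remain open. First, Theorem~\ref{Thm:Lower} does not restrict asymmetric mechanisms that run for exponentially many rounds. For small agents and convex congestion, their optimal constant lies between $3/4$ and $8/9$. Second, the proof of Lemma~\ref{Lem:Hide} uses that prices are non-negative, and we do not know how much subsidies can add. Third, we have not determined the constant for large agents under nonlinear congestion.

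\appendix
\subsection{Computation of the Admissible Cuts}
\begin{proof}[Proof of Proposition~\ref{Prop:Cuts}]
1) On $(0,1)$ we have $(s^2\varphi')'=s(s\varphi)''$ in the sense of distributions. So $\F_{-1}$ consists of the semiconvex congestion functions. Since $s^2\varphi'=s^{1+d}\cdot s^{1-d}\varphi'$, we have $\F_d\subseteq\F_{-1}$. The description of $\F_1$ is immediate.

2) Let $h(t):=\int_t^1s^{d-1}\,\mathrm ds$, and define $\rho_d\in(0,1)$ by
\[
h(\rho_d)=\sup_{0<t<1}t\,h(t).
\]
The supremum equals $1$ for $d=-1$, $1/e$ for $d=0$, and $(1+d)^{-1-1/d}$ otherwise. Thus $\rho_d$ is the value claimed for $\rho(\F_d)$.

We check \eqref{Eq:Adm} for $\varphi\in\F_d$ and $\rho=\rho_d$. If $L'=0$ or $L'\geq\rho_dL$, it follows from the monotonicity of $\varphi$. Otherwise $L'=tL$ with $L>0$ and $0<t<\rho_d$. The quotient $(\varphi(L)-\varphi(tL))/h(t)$ is the mean of the non-decreasing function $Ls^{1-d}\varphi'(sL)$ over $[t,1]$ with respect to the weight $s^{d-1}$. It is therefore non-decreasing in $t$, and
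\[
t\big(\varphi(L)-\varphi(tL)\big)\leq\frac{t\,h(t)}{h(\rho_d)}\big(\varphi(L)-\varphi(\rho_dL)\big)\leq\varphi(L)-\varphi(\rho_dL).
\]
Multiplying by $L$ gives \eqref{Eq:Adm}.

Conversely, for $M\geq1$ the function with $\varphi(0)=0$ and $\varphi'(s)=\min\{s^{d-1},M\}$ lies in $\F_d$. It satisfies $\varphi(1)-\varphi(t)\to h(t)$ as $M\to\infty$. If $\rho$ is admissible for all these functions, then \eqref{Eq:Adm} with $L=1$ gives $h(\rho)\geq t\,h(t)$ for all $t$, so $\rho\leq\rho_d$. For $d\geq1$ the function is $s^d/d$, and \eqref{Eq:Adm} is invariant under scaling of $\varphi$.

3) Since $C$ is symmetric and positive semidefinite, $\inn{C(L-L')}{L'}\leq\frac14\inn{CL}{L}$.
\end{proof}

\subsection{Regret of Mirror Ascent with Noise}
We prove \eqref{Eq:RegMA} by the auxiliary sequence argument of \cite{Nemirovski2009}. Telescoping the Fenchel coupling inequality \cite[Prop.~4.3]{MZ2019} gives the following. If $Z_0=0$ and $Z_{k+1}=Z_k+\gamma_kh_k$ for arbitrary vectors $h_k$, then for all $y\in\X$,
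\[
\sum_{k<n}\gamma_k\inn{h_k}{y-\Phi(Z_k)}\leq\osc\psi+\frac1{2K}\sum_{k<n}\gamma_k^2\norm{h_k}_*^2 .
\]
Apply this once to \eqref{Eq:MA}, and once with $h_k=-M_{k+1}$, writing $X_k':=\Phi(Z_k)$ in the second case. Adding the two bounds yields
\[
\Reg_n\leq2\osc\psi+\frac1{2K}\sum_{k<n}\gamma_k^2\big(2C_2^2+3\norm{M_{k+1}}_*^2\big)+\Big|\sum_{k<n}\gamma_k\inn{M_{k+1}}{X_k-X_k'}\Big| .
\]
Both $X_k$ and $X_k'$ are determined by $M_1,\ldots,M_k$. The last sum is therefore a martingale, and its second moment is at most $\sigma^2\operatorname{diam}(\X)^2\omega_n$. Taking expectations gives \eqref{Eq:RegMA}.

\begin{thebibliography}{99}

\bibitem{TB2020}
E.~Tampubolon and H.~Boche, ``Coordinated online learning for multi-agent systems with coupled constraints and perturbed utility observations,'' \emph{arXiv:2010.10878}, 2020.

\bibitem{Low1999}
S.~H. Low and D.~E. Lapsley, ``Optimization flow control, I: Basic algorithm and convergence,'' \emph{IEEE/ACM Trans. Netw.}, vol.~7, no.~6, pp.~861--874, 1999.

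\bibitem{TB2019}
E.~Tampubolon and H.~Boche, ``Pricing mechanism for resource sustainability in competitive online learning multi-agent systems,'' \emph{arXiv:1910.09314}, 2019.

\bibitem{Chandak2024}
S.~Chandak, I.~Bistritz, and N.~Bambos, ``Learning to control unknown strongly monotone games,'' \emph{arXiv:2407.00575}, 2024.

\bibitem{Jalota2022}
D.~Jalota, K.~Gopalakrishnan, N.~Azizan, R.~Johari, and M.~Pavone, ``Online learning for traffic routing under unknown preferences,'' \emph{arXiv:2203.17150}, 2022.

\bibitem{Bhaskar2014}
U.~Bhaskar, K.~Ligett, L.~J. Schulman, and C.~Swamy, ``Achieving target equilibria in network routing games without knowing the latency functions,'' in \emph{Proc. IEEE FOCS}, 2014.

\bibitem{Yang2004}
H.~Yang, Q.~Meng, and D.-H. Lee, ``Trial-and-error implementation of marginal-cost pricing on networks in the absence of demand functions,'' \emph{Transp. Res. B}, vol.~38, no.~6, pp.~477--493, 2004.

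\bibitem{Barman2015}
S.~Barman, U.~Bhaskar, and C.~Swamy, ``Computing optimal tolls in routing games without knowing the latency functions,'' \emph{arXiv:1505.04897}, 2015.

\bibitem{Roth2016}
A.~Roth, J.~Ullman, and Z.~S. Wu, ``Watch and learn: Optimizing from revealed preferences feedback,'' in \emph{Proc. ACM STOC}, 2016.

\bibitem{Cui2024}
Q.~Cui, M.~Fazel, and S.~S. Du, ``Learning optimal tax design in nonatomic congestion games,'' \emph{arXiv:2402.07437}, 2024.

\bibitem{Maheshwari2024}
C.~Maheshwari, K.~Kulkarni, M.~Wu, and S.~Sastry, ``Adaptive incentive design with learning agents,'' \emph{arXiv:2405.16716}, 2024.

\bibitem{Roughgarden2003}
T.~Roughgarden, ``The price of anarchy is independent of the network topology,'' \emph{J. Comput. Syst. Sci.}, vol.~67, no.~2, pp.~341--364, 2003.

\bibitem{Correa2004}
J.~R. Correa, A.~S. Schulz, and N.~E. Stier-Moses, ``Selfish routing in capacitated networks,'' \emph{Math. Oper. Res.}, vol.~29, no.~4, pp.~961--976, 2004.

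\bibitem{Chau2003}
C.~K. Chau and K.~M. Sim, ``The price of anarchy for non-atomic congestion games with symmetric cost maps and elastic demands,'' \emph{Oper. Res. Lett.}, vol.~31, no.~5, pp.~327--334, 2003.

\bibitem{Cole2012}
R.~Cole, Y.~Dodis, and T.~Roughgarden, ``Bottleneck links, variable demand, and the tragedy of the commons,'' \emph{Networks}, vol.~60, no.~3, pp.~194--203, 2012.

\bibitem{Cominetti2009}
R.~Cominetti, J.~R. Correa, and N.~E. Stier-Moses, ``The impact of oligopolistic competition in networks,'' \emph{Oper. Res.}, vol.~57, no.~6, pp.~1421--1437, 2009.

\bibitem{RS2015}
T.~Roughgarden and F.~Schoppmann, ``Local smoothness and the price of anarchy in splittable congestion games,'' \emph{J. Econ. Theory}, vol.~156, pp.~317--342, 2015.

\bibitem{Blum2010}
A.~Blum, E.~Even-Dar, and K.~Ligett, ``Routing without regret: On convergence to Nash equilibria of regret-minimizing algorithms in routing games,'' \emph{Theory Comput.}, vol.~6, pp.~179--199, 2010.

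\bibitem{Mahdavi2012}
M.~Mahdavi, R.~Jin, and T.~Yang, ``Trading regret for efficiency: Online convex optimization with long term constraints,'' \emph{J. Mach. Learn. Res.}, vol.~13, pp.~2503--2528, 2012.

\bibitem{Nemirovski2009}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optim.}, vol.~19, no.~4, pp.~1574--1609, 2009.

\bibitem{Paccagnan2019}
D.~Paccagnan, B.~Gentile, F.~Parise, M.~Kamgarpour, and J.~Lygeros, ``Nash and Wardrop equilibria in aggregative games with coupling constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~4, pp.~1373--1388, 2019.

\bibitem{MZ2019}
P.~Mertikopoulos and Z.~Zhou, ``Learning in games with continuous action sets and unknown payoff functions,'' \emph{Math. Program.}, vol.~173, pp.~465--507, 2019.

\end{thebibliography}
\end{document}
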